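# Normalized Maximum Likelihood for a Time-Varying Scalar Parameter with Concave Log-Likelihood: Exact Formulas and Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized maximum likelihood (NML) code length contains the model complexity, the logarithm of the integral of the maximized likelihood. The standard calculation transfers this integral to the parameter space, which does not help when every observation has its own parameter. We treat such nonparametric models for one-parameter families with concave log-likelihood on a compact interval. For nondecreasing parameter sequences, we give an exact formula at every sample size $n$. Under regularity conditions on the score, we expand it as $\frac32(J^2n)^{1/3}-\frac16\log n+\mathrm{const}+o(1)$, where $J$ is the Fisher length of the interval. Under the same conditions, we treat sequences whose discrete derivative has $L^q$ norm at most $V$, where $1\le q\le\infty$ and $n^{-1/2}(\log n)^{3/2}\ll V\ll n$. Their complexity is asymptotic to $\kappa_q(I_*V^2n)^{1/3}$, where $I_*$ is the largest Fisher information. We determine every $\kappa_q$. For bounded variation, $\kappa_1=\frac32u^{2/3}$ with $u\tanh u=1$, and for Lipschitz sequences, $\kappa_\infty=2^{-1/3}$. The main tool is a use of the coarea formula that turns dynamic programming for the maximum likelihood into a linear recursion.

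## I. Introduction

The minimum description length principle compares models by their NML code lengths. The difficult term is the ***model complexity (MC)***, which is also the minimax regret of coding and of prediction under logarithmic loss [2]. For $n$ observations from one distribution in a regular one-parameter family, Rissanen [3] showed that the MC is

$$
\frac12\log\frac{n}{2\pi}+\log J+o(1),\qquad J=\int\sqrt{I(\theta)}\,d\theta, \tag{1}
$$

where $I$ is the Fisher information. Suzuki, Fukuzawa, and Yamanishi [1] used the coarea formula to justify an exact counterpart for continuous models: one integrates the density of the maximum likelihood estimator (MLE) at the true parameter.

Many applications allow the parameter to change with time. Isotonic regression requires only that it increase, and change detection often limits its total variation. These models have as many parameters as observations. Their MC typically has order $n^{1/3}$, but the general methods determine it only up to constant or logarithmic factors. That is not enough for model selection, because the uncertainty is as large as the MC itself. We therefore ask: **can the MC of these nonparametric models be calculated, and what replaces (1)?**

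We answer this for scalar families with concave log-likelihood. The first result below needs only continuity and concavity (Assumption 1). The others also need a regular score (Assumption 2).

- We express the MC of the monotone model exactly through the MCs of the constant-parameter model (Theorem 1).
- We expand it up to $o(1)$, which is the precision of (1) (Theorem 2).
- For even convex penalties on the increments, we construct a sequential code with an explicit regret bound. For log-concave location families, we also obtain an exact one-dimensional recursion for the penalized complexity (Theorem 3).
- We determine the leading term of the MC, including its constant, for bounded variation, Lipschitz, and all intermediate first-order Sobolev constraints (Theorem 4). The family enters only through its largest Fisher information.

To our knowledge, these are the first sharp constants for these classes beyond the Gaussian cases described in Section III-C. The constant for bounded variation appears to be new for Gaussian data as well.

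Section II fixes the definitions, and Section III reviews earlier methods. Section IV develops the key identities. Section V states and proves the main results, with two analytic arguments deferred to the appendices.

## II. Notation and Definitions

### A. Probabilistic model

Logarithms are natural. Let $\{p_\theta\}_{\theta\in\Theta}$ be probability densities with respect to a $\sigma$-finite measure $\nu$. The data may be discrete or continuous. We write $E_\theta$ for expectation under $p_\theta$.

**Assumption 1 (concavity).** $\Theta=[a,b]$ with $a<b$, and $\theta\mapsto p_\theta(x)$ is continuous and log-concave for every $x$.

**Assumption 2 (regularity).** Assumption 1 holds, and $p_\theta(x)$ is positive and continuously differentiable in $\theta$. The score $s_\theta=\partial_\theta\log p_\theta$ satisfies $E_\theta s_\theta=0$ and $\sup_\theta E_\theta s_\theta^4<\infty$. The information $I(\theta)=E_\theta s_\theta^2$ is continuous and positive.

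Every nondegenerate one-parameter exponential family satisfies Assumption 2 on compact intervals in the interior of its natural parameter space. The Bernoulli family with mean in $[0,1]$ satisfies Assumption 1.

A ***path*** $\boldsymbol\theta\in\Theta^n$ defines the density $p_{\boldsymbol\theta}(\boldsymbol x)=\prod_ip_{\theta_i}(x_i)$. The ***monotone model*** is

$$
\mathcal M_n=\{\boldsymbol\theta\in\Theta^n:\theta_1\le\dots\le\theta_n\}.
$$

Fix a continuously differentiable scale $\tau:\Theta\to\mathbb R$ with $\tau'>0$. For $1\le q<\infty$, put

$$
\mathcal S_{n,q}(V)=\Big\{\boldsymbol\theta\in\Theta^n:\frac1n\sum_{i=2}^n\big|n\big(\tau(\theta_i)-\tau(\theta_{i-1})\big)\big|^q\le V^q\Big\}.
$$

For $q=1$, this says that $\tau(\theta_i)$ has total variation at most $V$. The class $\mathcal S_{n,\infty}(V)$ is defined by $|\tau(\theta_i)-\tau(\theta_{i-1})|\le V/n$ for all $i$.

### B. Model complexity

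For $S\subset\Theta^n$, define

$$
\operatorname{Comp}(S)=\int\sup_{\boldsymbol\theta\in S}p_{\boldsymbol\theta}(\boldsymbol x)\,d\nu^n(\boldsymbol x),\qquad \operatorname{comp}(S)=\log\operatorname{Comp}(S). \tag{2}
$$

The MC is $\operatorname{comp}(S)$. We write $w_k$ for the value of $\operatorname{Comp}$ on the constant paths of length $k$.

### C. Luckiness

A ***penalty*** is an even, convex, lower semicontinuous function $\rho:\mathbb R\to[0,\infty]$ with $\rho(0)=0$ and $\rho\not\equiv0$. Put

$$
Z_n(\rho)=\int\sup_{\boldsymbol\theta\in\Theta^n}p_{\boldsymbol\theta}(\boldsymbol x)\exp\Big(-\sum_{i=2}^n\rho(\theta_i-\theta_{i-1})\Big)d\nu^n(\boldsymbol x). \tag{3}
$$

The luckiness function is inside the maximization, as in [4]. In [1], it is instead evaluated at the unpenalized MLE.

## III. Limitations of Previous Methods

### A. Integration over the parameter space

For path models, the formula of [1] would leave an $n$-dimensional integral. Its Jacobian hypothesis also fails. For example, take two Gaussian observations and the constraint $\theta_1\le\theta_2$. Whenever $x_1>x_2$, the MLE lies on the line $\theta_1=\theta_2$, so it has no planar density. Lau and Choi [5] extend [1] to certain non-smooth estimators and evaluate the resulting integrals by sampling.

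### B. Bounds from entropy and online learning

Metric entropy gives general bounds on the MC [6], [7]. For monotone Bernoulli sequences, bounds of order $n^{1/3}$, up to constant or logarithmic factors, appear in [7], [8]. Baby and Wang [9] obtain regret $n^{1/3}V^{2/3}$, up to logarithmic factors, against paths of total variation $V$ under exp-concave losses. Shamir [10] bounds the redundancy of monotone distributions. These results do not identify the constant in front of $n^{1/3}$.

### C. Gaussian formulas

Mourtada [11] expressed the MC of a convex Gaussian location model through its intrinsic volumes. Together with the calculation of Gao and Vitale [12], this yields the Gaussian case of Theorem 1. It also applies directly to parallelotopes, such as Lipschitz paths with a fixed starting point and unrestricted range. With a quadratic penalty on an unrestricted parameter space, the Gaussian integral is a determinant [13]. Ellipsoids are likewise the classical setting for sharp constants in estimation [14]. We claim no novelty for these cases, which rely on the Euclidean form of the Gaussian likelihood.

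## IV. Key Idea: Coarea Formula for the Profile Likelihood

The supremum in (3) can be found by dynamic programming; see [15] for the total variation penalty. The state of that recursion is a whole function, namely the best likelihood among paths that end at $\theta$. We find a class of functionals of this state that is preserved by the recursion.

### A. The maximum as an integral of the slope

Let $\mathcal F$ be the set of upper semicontinuous, log-concave, integrable functions $f:\mathbb R\to[0,\infty)$ that are not identically zero. Denote the endpoints of the support by $l\le r$, and set $f(\pm\infty)=0$. Each level between zero and the maximum is crossed twice. The one-dimensional coarea formula therefore reads

$$
2\max f=f(l)+f(r)+\int_l^r|f'(\theta)|\,d\theta. \tag{4}
$$

Under Assumption 2, apply (4) to the likelihood of $k$ observations and integrate over the data. This gives

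$$
w_k=1+\frac12\int_a^bE_\theta\big|s_\theta(X_1)+\dots+s_\theta(X_k)\big|\,d\theta. \tag{5}
$$

As in [1], the expectation is taken under the parameter at which the integrand is evaluated.

We now replace the absolute value by other functions of the slope. Let $\mathcal T$ be the set of Lipschitz functions $\varphi:\mathbb R\to\mathbb R$ for which

$$
A_\varphi(y)=\varphi(y)-y\varphi'(y)
$$

is essentially bounded. Since $(\varphi(y)/y)'=-A_\varphi(y)/y^2$, the limits $c_\pm(\varphi)=\lim_{y\to\pm\infty}\varphi(y)/|y|$ exist. Define

$$
\Phi_\varphi(f)=\int_l^rf\,\varphi(f'/f)\,d\theta+c_+(\varphi)f(l)+c_-(\varphi)f(r). \tag{6}
$$

For $\varphi(y)=|y|/2$, this equals $\max f$. Integrals of this kind also occur in the theory of valuations on convex functions [16].

### B. Passing through a penalty

For $f,g\in\mathcal F$, put $(f\star g)(\theta)=\max_vf(\theta-v)g(v)$. This function belongs to $\mathcal F$.

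Let $d_f$ be the length of the set of maximizers of $f$. For all but countably many $t\ne0$, the function $f(\theta)e^{-t\theta}$ either has a unique maximizer $\theta(t)$ or is unbounded. Put $h_f(t)=f(\theta(t))$ in the first case and $h_f(t)=0$ in the second.

For a penalty $\rho$, write $H=h_{e^{-\rho}}$ and $2L=d_{e^{-\rho}}$. Define the linear operator

$$
(T_\rho\varphi)(y)=\varphi(y)+L\varphi(0)|y|+y\int_0^yA_\varphi(t)\frac{1-H(t)}{t^2}\,dt. \tag{7}
$$

**Lemma 1.** *The operator $T_\rho$ maps $\mathcal T$ into itself. For $f\in\mathcal F$ and $\varphi\in\mathcal T$,*

$$
\Phi_\varphi(f\star e^{-\rho})=\Phi_{T_\rho\varphi}(f).
$$

*Proof.* Write $M=\max f$ and $A=A_\varphi$. Where $f'>0$, we have

$$
f\,\varphi(f'/f)=f'\Big(c_++\int_{f'/f}^\infty\frac{A(t)}{t^2}\,dt\Big).
$$

For almost every $t>0$, the integral of $f'$ over $\{0<f'/f<t\}$ is $M-h_f(t)$. Apply Fubini's theorem, treat the decreasing part of $f$ in the same way, and add the flat part. The result is

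$$
\Phi_\varphi(f)=M\big(c_++c_-+\varphi(0)d_f\big)+\int_{\mathbb R}A(t)\frac{M-h_f(t)}{t^2}\,dt. \tag{8}
$$

The nonnegative case $\varphi=1$ shows that $(M-h_f(t))/t^2$ is integrable, which justifies Fubini's theorem in general.

In particular, $(1-H(t))/t^2$ is integrable. Since $1-H$ is even and nondecreasing on $(0,\infty)$, the ratio $(1-H(y))/|y|$ is bounded by that integral. Hence $T_\rho\varphi$ is Lipschitz. Direct calculation gives $A_{T_\rho\varphi}=AH$ and $(T_\rho\varphi)(0)=\varphi(0)$. Moreover, $T_\rho$ increases $c_++c_-$ by

$$
2L\varphi(0)+\int_{\mathbb R}A(1-H)t^{-2}\,dt.
$$

Maximizers add under $\star$. Thus $g=f\star e^{-\rho}$ satisfies $\max g=M$, $d_g=d_f+2L$, and $h_g=h_fH$ almost everywhere. Substitute these values into (8) and use $M-h_fH=M(1-H)+H(M-h_f)$. ∎

### C. Passing through an observation

**Lemma 2.** *Suppose Assumption 2 holds. Let $f\in\mathcal F$ vanish outside $\Theta$, and let $\psi\in\mathcal T$. Then*

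$$
\int\Phi_\psi\big(fp_\cdot(x)\big)d\nu(x)=\int_l^rf\,E_\theta\psi(f'/f+s_\theta)\,d\theta+c_+(\psi)f(l)+c_-(\psi)f(r). \tag{9}
$$

*If $\varphi\in\mathcal T$ and $E_\theta\psi(y+s_\theta)\le R\varphi(y)$ for all $\theta,y$, then (9) is at most $R\,\Phi_\varphi(f)$. The same holds with both inequalities reversed.*

*Proof.* Multiplication by $p_\theta(x)$ adds $s_\theta(x)$ to the logarithmic derivative, so Fubini's theorem gives (9). Letting $y\to\pm\infty$ in the hypothesis compares $c_\pm(\psi)$ with $Rc_\pm(\varphi)$. ∎

Call $\varphi\in\mathcal T$ ***admissible*** if it is even, $\varphi(0)=1$, $c=c_\pm(\varphi)>0$, and $\varphi(y)\ge c|y|$. By (4),

$$
\Phi_\varphi(f)=2c\max f+\int_l^rf\big[\varphi(f'/f)-c|f'/f|\big]d\theta. \tag{10}
$$

For admissible $\varphi$, it follows that $\Phi_\varphi(f)\ge2c\max f$, and that restricting $f$ to $\Theta$ cannot increase $\Phi_\varphi(f)$.

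### D. Counting intersections with level sets

For monotone paths, the level sets of the likelihood can be handled combinatorially. Given a permutation $\pi$ of $\{1,\dots,n\}$, define two subsets of $\mathbb R^n$:

$$
C_\pi=\{\theta_{\pi(1)}\le\dots\le\theta_{\pi(n)}\},\qquad F_\pi=\{\theta_{\pi(i)}=\theta_i\text{ for all }i\}.
$$

**Lemma 3.** *For every compact convex $K\subset\mathbb R^n$,*

$$
\#\{\pi:K\cap C_\pi\ne\emptyset\}=\#\{\pi:K\cap F_\pi\ne\emptyset\}.
$$

*Proof.* Replace $K$ by a small open convex neighborhood $O$ that meets exactly the same sets $C_\pi$ and $F_\pi$. The left side is then the number of regions into which the hyperplanes $\theta_i=\theta_j$ divide $O$.

Zaslavsky's formula for an open convex set [17] says that this number is

$$
\sum_{\mathcal B:\ O\cap\bigcap\mathcal B\ne\emptyset}(-1)^{|\mathcal B|-\operatorname{codim}\bigcap\mathcal B},
$$

where $\mathcal B$ ranges over subsets of the hyperplanes. Each $\mathcal B$ is a graph on $\{1,\dots,n\}$, and its intersection depends only on the connected components. The sum of $(-1)^{\text{edges}-(k-1)}$ over connected graphs on $k$ labeled vertices is $(k-1)!$, the number of cyclic permutations of those vertices. Each partition is therefore counted once for every permutation whose cycles form that partition. ∎

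This counting principle is related to the Bohnenblust–Spitzer lemma [18] and to identities for Euclidean projections onto chambers [19], [20].

## V. Main Results

### A. Monotone paths

**Theorem 1 (exact formula).** *Under Assumption 1, the numbers $W_n=\operatorname{Comp}(\mathcal M_n)$, with $W_0=1$, satisfy*

$$
\sum_{n\ge0}W_nz^n=\exp\Big(\sum_{k\ge1}\frac{w_k}{k}z^k\Big),\qquad\text{equivalently}\qquad W_n=\frac1n\sum_{k=1}^nw_kW_{n-k}. \tag{11}
$$

Any method for $w_1,\dots,w_n$, such as (5) or the formula of [1], thus gives the nonparametric MC in $O(n^2)$ further arithmetic operations.

*Proof.* Fix $\boldsymbol x$. For $t>0$, the set $\{\boldsymbol\theta\in\Theta^n:p_{\boldsymbol\theta}(\boldsymbol x)\ge t\}$ is compact and convex. Apply Lemma 3 and integrate over $t$:

$$
\sum_\pi\max_{C_\pi\cap\Theta^n}p_{\boldsymbol\theta}(\boldsymbol x)=\sum_\pi\max_{F_\pi\cap\Theta^n}p_{\boldsymbol\theta}(\boldsymbol x).
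$$

Now integrate over $\boldsymbol x$. By symmetry, every term on the left gives $W_n$. Every term on the right factors over the cycles of $\pi$. Hence

$$
n!\,W_n=\sum_\pi\ \prod_{\text{cycles }B\text{ of }\pi}w_{|B|}.
$$

The exponential formula for permutations gives (11). ∎

**Example 1.** For the Bernoulli family on $[0,1]$, we have $w_1=2$ and $w_2=5/2$, so $W_2=13/4$. Indeed, the strings $00$, $01$, and $11$ have maximized likelihood $1$, while $10$ has maximized likelihood $1/4$.

**Example 2 (monotone distributions).** The same proof applies on the probability simplex. For $n$ independent draws from a nonincreasing distribution on $k$ symbols, it gives

$$
\operatorname{Comp}=\frac1{k!}\sum_{j=1}^k\genfrac[]{0pt}{}{k}{j}\,\mathrm{Mult}(j,n).
$$

Here the bracket counts permutations with $j$ cycles. The factor $\mathrm{Mult}(j,n)$ is the value of $\operatorname{Comp}$ for the full multinomial model on $j$ symbols, which is computable in linear time [21]. It appears because a distribution fixed by $\pi$ is uniform within each cycle, while the masses of the cycles are free.

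**Theorem 2 (expansion up to $o(1)$).** *Under Assumption 2, put $J=\int_a^b\sqrt{I(\theta)}\,d\theta$ and $m=(J^2n)^{1/3}$. Then*

$$
\operatorname{comp}(\mathcal M_n)=\frac32m-\frac12\log\frac{3\pi m}{2}+\gamma+o(1), \tag{12}
$$

*where, with $\zeta$ the Riemann zeta function,*

$$
\gamma=\frac{J\zeta(1/2)}{\sqrt{2\pi}}+\sum_{k\ge1}\frac1k\Big(w_k-J\sqrt{\frac k{2\pi}}-1\Big).
$$

*For the Bernoulli family on the whole interval $[0,1]$,*

$$
\operatorname{comp}(\mathcal M_n)=\frac32(\pi^2n)^{1/3}-\frac7{18}\log n+\mathrm{const}+o(1).
$$

The proof is in Appendix A.

### B. Penalized paths

**Theorem 3 (sequential code and exact recursion).** *Let $\rho$ be a penalty.*

*(i) Suppose Assumption 2 holds, $\varphi$ is admissible, and*

$$
E_\theta(T_\rho\varphi)(y+s_\theta)\le R\varphi(y)\qquad(\theta\in\Theta,\ y\in\mathbb R). \tag{13}
$$

*Then there is a sequential probability assignment $Q$ such that, for all $n$, $\boldsymbol x$, and $\boldsymbol\theta\in\Theta^n$,*

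$$
\log\frac{p_{\boldsymbol\theta}(\boldsymbol x)}{Q(\boldsymbol x)}\le\sum_{i=2}^n\rho(\theta_i-\theta_{i-1})+n\log R+\log\Big(1+\frac{b-a}{2c}\Big). \tag{14}
$$

*In particular, $Z_n(\rho)\le\big(1+\frac{b-a}{2c}\big)R^n$.*

*(ii) Let $p_\theta(x)=p(x-\theta)$, where $p$ is a positive, continuously differentiable, log-concave density on $\mathbb R$. In (3), restrict $\theta_1$ to $[a,b]$ and let the other coordinates range over $\mathbb R$. Define*

$$
\varphi_0(y)=|y|/2,\qquad\varphi_{j+1}(y)=E_0(T_\rho\varphi_j)(y+s_0).
$$

*Then $Z_n(\rho)=(b-a)\varphi_n(0)+c_+(\varphi_n)+c_-(\varphi_n)$.*

*Proof.* For (i), start from $g_0=1_\Theta$ and put

$$
g_i=\big(1_\Theta\,g_{i-1}\,p_\cdot(x_i)\big)\star e^{-\rho}. \tag{15}
$$

Then $\max g_n$ is the integrand of (3). Lemmas 1 and 2, followed by (10), give

$$
\int\Phi_\varphi(g_i)\,d\nu(x_i)\le R\,\Phi_\varphi(1_\Theta g_{i-1})\le R\,\Phi_\varphi(g_{i-1}).
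$$

Choose $Q(x_i\mid x_1,\dots,x_{i-1})$ proportional to $\Phi_\varphi(g_i)$. Multiplying over $i$ yields

$$
Q(\boldsymbol x)\ge\frac{\Phi_\varphi(g_n)}{R^n\Phi_\varphi(g_0)}\ge\frac{2c\max g_n}{R^n(2c+b-a)}.
$$

This proves (14). Integration over $\boldsymbol x$ gives the bound on $Z_n$.

For (ii), start from $g_0=1_{[a,b]}$ and omit $1_\Theta$ from (15). We have $E_0|s_0|=2\max p<\infty$. Averaging over the score preserves $c_\pm$. It also preserves $\mathcal T$, because it replaces $A_\psi(y)$ by

$$
E_0\big[A_\psi(y+s_0)+s_0\psi'(y+s_0)\big].
$$

Identity (9) holds with the same proof, and the law of $s_\theta$ under $p_\theta$ does not depend on $\theta$. Hence $\int\Phi_{\varphi_j}(g_i)\,dx_i=\Phi_{\varphi_{j+1}}(g_{i-1})$. Iterate, starting from $\max g_n=\Phi_{\varphi_0}(g_n)$. ∎

Let $u=1.1996\ldots$ be the positive solution of $u\tanh u=1$. For $0<k\le u$, the function

$$
\varphi^{[k]}(y)=\begin{cases}\cosh ky,&|y|\le1,\\ |y|\cosh k,&|y|>1\end{cases} \tag{16}
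$$

is admissible, because $\cosh(ky)/y$ decreases on $(0,1]$. For $\rho(v)=\lambda|v|$, we have $L=0$ and $H=1_{(-\lambda,\lambda)}$. Thus $T_\rho$ fixes $\varphi^{[k]}(\cdot/\lambda)$.

**Example 3 (a finite-sample bound).** In addition to Assumption 2, suppose $E_\theta e^{ts_\theta}\le e^{\bar It^2/2}$ for all $\theta,t$. This holds for unit-variance Gaussian means with $\bar I=1$, and for Bernoulli log-odds with $\bar I=1/4$.

Then (13) holds for $\rho(v)=\lambda|v|$, $\varphi=\varphi^{[u]}(\cdot/\lambda)$, and $R=\exp(\bar Iu^2/(2\lambda^2))$. For $|y|\le\lambda$, this follows from $\varphi^{[u]}(t)\le\cosh ut$. For $y>\lambda$, the excess $E_\theta\varphi(y+s_\theta)-\varphi(y)$ is at most its value at $\lambda$, because $\varphi(t)-ct$ is nonincreasing. Negative $y$ is treated symmetrically.

Taking $\tau(\theta)=\theta$ and $\lambda=(\bar Iu^2n/V)^{1/3}$, we obtain, for every $n$ and $V>0$,

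$$
\operatorname{comp}(\mathcal S_{n,1}(V))\le\frac32(u^2\bar IV^2n)^{1/3}+\log\Big(1+\frac{\lambda(b-a)}{2\cosh u}\Big).
$$

### C. Bounded variation, Sobolev, and Lipschitz paths

Put $\sigma_1=u^2/2$ and $\sigma_\infty=2^{-1/3}$. For $1<q<\infty$, let $U(t)=|t|^{q/(q-1)}/q$ and

$$
\sigma_q=\inf_A\frac{\int_0^\infty\big(\frac12A'(t)^2+U(t)A(t)^2\big)t^{-2}\,dt}{\int_0^\infty\big(1-A(t)^2\big)t^{-2}\,dt}. \tag{17}
$$

The infimum is over locally absolutely continuous $A:[0,\infty)\to[0,1]$ with $A(0)=1$ and finite numerator. Define

$$
\kappa_q=\min_{r>0}\Big(\frac{r^{3q-2}}q+\frac{\sigma_q}{r^2}\Big)\quad(q<\infty),\qquad\kappa_\infty=\sigma_\infty.
$$

**Theorem 4 (sharp constants).** *Suppose Assumption 2 holds, and put $I_*=\max_\Theta I(\theta)/\tau'(\theta)^2$. Fix $q\in[1,\infty]$. If $V=V_n$ satisfies $V/n\to0$ and $V^2n/(\log n)^3\to\infty$, then*

$$
\operatorname{comp}(\mathcal S_{n,q}(V))=(\kappa_q+o(1))\,(I_*V^2n)^{1/3}. \tag{18}
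$$

*In particular,*

$$
\kappa_1=\tfrac32u^{2/3}\approx1.694,\qquad\kappa_2=3\cdot2^{-5/3}\approx0.945,\qquad\kappa_\infty=2^{-1/3}\approx0.794.
$$

**Remark 1.** If $\tau$ is Fisher arc length, then $I_*=1$ and the leading term is the same for all these families. Taking $q=1$ and $V=J$ shows that allowing a path of Fisher length at most $J$ to change direction multiplies the leading term of (12) by $u^{2/3}\approx1.129$.

We first prove a penalized version. Fix $q$, write $\sigma=\sigma_q$, and set

$$
\rho_\lambda(v)=\lambda^{3q-2}|v|^q/q\qquad(q<\infty).
$$

For $q=\infty$, let $\rho_\lambda$ be zero on $[-\lambda^{-3},\lambda^{-3}]$ and infinite elsewhere. From now on, $\varphi_\lambda$ denotes $\varphi(\cdot/\lambda)$. Constants $C$ do not depend on $\lambda$, the sample size, or the data.

**Lemma 4.** *Suppose Assumption 2 holds and $0<\delta<1/4$. Put $R_\pm=1+(1\pm2\delta)\sigma\lambda^{-2}$.*

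*(i) If $I\le1+\delta$ on $\Theta$, there is an admissible $\varphi$ such that, for all large $\lambda$ and all $\theta,y$,*

$$
E_\theta(T_{\rho_\lambda}\varphi_\lambda)(y+s_\theta)\le R_+\varphi_\lambda(y).
$$

*(ii) If $I\ge1-\delta$ on $\Theta$, there is an admissible $\varphi$ for which the reverse inequality holds with $R_-$ in place of $R_+$. When $q=1$, this is asserted only for $|y|\le\lambda$.*

The proof is in Appendix B. Together with Theorem 3, part (i) shows that if $I\le1+\delta$, then

$$
Z_N(\rho_\lambda)\le C\lambda\exp\big((1+2\delta)\sigma N/\lambda^2\big)\qquad\text{for all }N\text{ and all large }\lambda. \tag{19}
$$

**Proposition 5.** *Suppose Assumption 2 holds and $\max_\Theta I=1$. If $\lambda\to\infty$ and $n/(\lambda^2\log\lambda)\to\infty$, then*

$$
\log Z_n(\rho_\lambda)=(\sigma+o(1))\,n/\lambda^2.
$$

*Proof.* The upper bound follows from (19). For the lower bound, shrink $\Theta$ so that $1-\delta\le I\le1$. Let $\theta^\circ$ be its midpoint and $w$ its half-length. Take $\varphi$ from Lemma 4(ii), and write $\Phi=\Phi_{\varphi_\lambda}$.

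*Step 1: short blocks.* We show that there is $t\in(0,1]$ such that, for large $\lambda$,

$$
Z_N(\rho_\lambda)\ge\frac{R_-^N}{C\lambda}\qquad(N\le t\lambda^3). \tag{20}
$$

Run (15) from $g_0(\theta)=e^{-\rho_\lambda(\theta-\theta^\circ)}$, and put $a_i=\int\Phi(g_i)\,d\nu^i$. By (10), $a_0\ge2c/\lambda$.

We have $\varphi_\lambda(y)\le C(1+|y|)$ and $\int g_N\,d\theta\le(2w+\int e^{-\rho_\lambda})\max g_N$. With (4), these bounds give $\Phi(g_N)\le C\max g_N$. Hence $a_N\le CZ_N(\rho_\lambda)$.

If $q=\infty$, choose $t<w$. For $i<N$, the function $g_i$ is then supported in $\Theta$. Lemmas 1, 2, and 4 give $a_{i+1}\ge R_-a_i$, which proves (20).

Suppose $q<\infty$. Now $g_i$ is positive everywhere, and $|g_i'/g_i|\le\lambda$ when $q=1$. Dropping the nonnegative endpoint terms in (9) gives

$$
a_{i+1}\ge R_-(a_i-e_i),\qquad e_i=\int\!\!\int_{\mathbb R\setminus\Theta}g_i\,\varphi_\lambda(g_i'/g_i)\,d\theta\,d\nu^i.
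$$

By convexity, a path from $\theta^\circ$ to $\theta$ in $i+1\le\lambda^3$ steps has penalty at least $\lambda|\theta-\theta^\circ|^q/q$. Applying this to half of the penalty shows that

$$
g_i(\theta)\le\exp\big(-\lambda|\theta-\theta^\circ|^q/(2q)\big)\,G_i,
$$

where $G_i$ is the integrand of $Z_i(\rho_\lambda/2)$ and $G_0=1$.

We have $\rho_\lambda/2=\rho_{\lambda'}$ for some $\lambda'\in[\lambda/2,\lambda]$, so (19) bounds the integral of $G_i$. By unimodality, the variation of $g_i$ on either half-line outside $\Theta$ is at most twice its supremum there. Consequently,

$$
e_i\le C\lambda\exp\big(8\sigma t\lambda-\lambda w^q/(2q)\big)\qquad(i<N).
$$

For sufficiently small $t$, this gives $\sum_{i<N}e_i=o(1/\lambda)$. Thus $a_N\ge R_-^N(a_0-\sum_{i<N}e_i)\ge cR_-^N/\lambda$, which proves (20).

*Step 2: joining blocks.* Put $B=\lceil n/(t\lambda^3)\rceil$ and $N=\lfloor n/B\rfloor$. Divide $\Theta$ into $O(\lambda^3)$ cells of length at most $\lambda^{-3}$. For some pair of cells, the penalized integral over paths of length $N$ that start in the first and end in the second is at least $Z_N(\rho_\lambda)/(C\lambda^6)$. The time-reversed class has the same integral.

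Concatenate $B$ blocks, alternating between this class and its reversal. Fill any remaining positions with a fixed point of the last cell. Each junction costs a penalty of at most $1$, and the integrals over the blocks multiply. Therefore

$$
\log Z_n(\rho_\lambda)\ge BN\log R_--CB\log\lambda=\big((1-2\delta)\sigma-o(1)\big)\,n/\lambda^2.
$$

Let $\delta\to0$. ∎

*Proof of Theorem 4.* Rescale $\tau$ and $V$ so that $I_*=1$. Put

$$
\lambda_0=(n/V)^{1/3},\qquad m=(V^2n)^{1/3}=n/\lambda_0^2=V\lambda_0.
$$

The hypotheses give $\lambda_0\to\infty$ and $(V+1)\log\lambda_0=o(m)$.

*Upper bound.* Fix $\delta\in(0,1/4)$. By uniform continuity, there are $\eta>0$ and finitely many nondegenerate closed intervals $\Theta'\subset\Theta$ with the following properties. Every set of $\tau$-diameter at most $\eta$ lies in one of them. On each of them, $I\le(1+\delta)\mu^2$, where $\mu=\min_{\Theta'}\tau'$.

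By Hölder's inequality, every path in $\mathcal S_{n,q}(V)$ has $\tau$-variation at most $V$. It can therefore be cut greedily into at most $k=\lfloor V/\eta\rfloor+1$ segments of $\tau$-diameter at most $\eta$. The number of choices of cuts and intervals is at most $(Cn/k)^k=e^{o(m)}$.

On a segment in $\Theta'$, the penalty on the increments of $\tau(\theta)$ is at least the penalty on the increments of $\mu\theta$. The family with parameter $\mu\theta$ satisfies Assumption 2 and has information at most $1+\delta$. Thus (19) applies to each segment.

For $q<\infty$, take $\lambda=r\lambda_0$ with $r$ fixed. On $\mathcal S_{n,q}(V)$, the total penalty on the increments of $\tau(\theta)$ is at most $mr^{3q-2}/q$. Multiplying (19) over the segments and summing over all choices gives

$$
\operatorname{comp}(\mathcal S_{n,q}(V))\le m\Big(\frac{r^{3q-2}}q+\frac{(1+2\delta)\sigma}{r^2}+o(1)\Big).
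$$

Choose the minimizing $r$ and let $\delta\to0$. For $q=\infty$, take $\lambda=\lambda_0$, for which the penalty vanishes on the class.

*Lower bound.* Restrict to a small interval $\Theta'$ containing a maximizer of $I/\tau'^2$, and replace $\tau(\theta)$ by $\theta\max_{\Theta'}\tau'$. This shrinks the class and changes $I_*$ by an arbitrarily small amount. After rescaling, we may therefore assume that $\tau(\theta)=\theta$ and $\max I=1$.

For $q=\infty$, the claim is now Proposition 5 with $\lambda=\lambda_0$. For $q<\infty$, put

$$
\mathcal E(\boldsymbol\theta)=\frac1{nV^q}\sum_{i=2}^n|n(\theta_i-\theta_{i-1})|^q,
$$

so that the class is $\{\mathcal E\le1\}$. For every fixed $\beta>0$, Proposition 5 gives

$$
Z(\beta):=\int\sup_{\boldsymbol\theta}p_{\boldsymbol\theta}\,e^{-\beta m\mathcal E(\boldsymbol\theta)}\,d\nu^n=e^{m(\Lambda(\beta)+o(1))},\qquad\Lambda(\beta)=\sigma(q\beta)^{-2/(3q-2)}.
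$$

Also $\kappa_q=\min_\beta(\beta+\Lambda(\beta))$, and the minimum is attained where $-\Lambda'(\beta)=1$.

Choose $\beta$ with $v=-\Lambda'(\beta)<1$, and take $0<\eta<1-v$. For $0<h<\beta$, the integrals restricted to $\{\mathcal E>v+\eta\}$ and to $\{\mathcal E<v-\eta\}$ are at most

$$
Z(\beta-h)e^{-hm(v+\eta)}\qquad\text{and}\qquad Z(\beta+h)e^{hm(v-\eta)},
$$

respectively. For small fixed $h$, both are $o(Z(\beta))$. The integral restricted to $\{|\mathcal E-v|\le\eta\}$ is therefore eventually at least $Z(\beta)/2$. It follows that

$$
\operatorname{comp}(\mathcal S_{n,q}(V))\ge m\big(\Lambda(\beta)+\beta(v-\eta)-o(1)\big).
$$

Let $\eta\downarrow0$ and then $v\uparrow1$ to obtain (18). The explicit constants follow from the definitions of $\sigma_1$ and $\sigma_\infty$, and from $\sigma_2=1/2$, which is shown in Appendix B. ∎

**Remark 2 (limitations).** Theorem 4 gives only the leading term. It assumes bounded information, so it does not cover Bernoulli means on all of $[0,1]$. Our proofs also do not cover nonconcave log-likelihoods, vector parameters, or constraints on higher differences.

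## VI. Conclusion

For scalar families with concave log-likelihood, the MC remains calculable when the parameter changes at every observation. In the monotone model, it is determined exactly by the constant-parameter complexities. For regular families and first-order smoothness constraints, its leading term is determined by the Fisher information and a one-dimensional eigenvalue problem. Both results come from decomposing the likelihood by its levels, which requires no density for the MLE.

## Appendix A: Proof of Theorem 2

*Step 1: constant paths.* We show that

$$
w_k=J\sqrt{k/(2\pi)}+\beta+O(k^{-1/2}), \tag{21}
$$

with $\beta=1$ under Assumption 2. For the full Bernoulli family, (21) is known with $J=\pi$ and $\beta=2/3$ [22].

Let $\phi$ be the characteristic function of $s_\theta/\sqrt{I(\theta)}$, and let $S_k$ be a sum of $k$ independent copies of this variable. Then

$$
E|S_k|-\sqrt{\frac{2k}\pi}=\frac2\pi\int_0^\infty\frac{e^{-kt^2/2}-\operatorname{Re}\phi(t)^k}{t^2}\,dt.
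$$

All the following bounds are uniform in $\theta$. On a sufficiently small interval $[0,\delta]$, the fourth-moment bound gives $\log|\phi(t)|=-t^2/2+O(t^4)$ and $\arg\phi(t)=O(t^3)$. There the numerator is $O\big((kt^4+k^2t^6)e^{-kt^2/4}\big)$, so this interval contributes $O(k^{-1/2})$.

For the remaining range, note that $\psi=|\phi|^{2\lfloor k/2\rfloor}$ is a nonnegative characteristic function. The triangle $\Delta(t)=(1-|t|/\delta)_+$ has a nonnegative Fourier transform. Hence, for every $t_0$,

$$
\int\psi(t)\Delta(t-t_0)\,dt\le\int\psi(t)\Delta(t)\,dt=O(k^{-1/2}).
$$

The integral of $|\phi|^k$ over any interval of length $\delta$ is therefore $O(k^{-1/2})$. Summing with the weight $t^{-2}$ gives $E|S_k|=\sqrt{2k/\pi}+O(k^{-1/2})$. Now (5) proves (21).

*Step 2: a comparison series.* Put $\alpha=J/\sqrt2$ and $B(z)=(1-z)^{-\beta}\exp\big(\alpha(1-z)^{-1/2}\big)$. Its coefficients are

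$$
b_n=\sum_{j\ge0}\frac{\alpha^j}{j!\,\Gamma(j/2+\beta)}\cdot\frac{\Gamma(n+j/2+\beta)}{n!}.
$$

For $n\ge2$, the last ratio is at most $(3\max(n,j))^{j/2}$. Stirling's formula then shows that the terms with $j>10m$ sum to $O(1)$.

For $j\le10m$, that ratio is $n^{j/2+\beta-1}(1+o(1))$ uniformly. As $j\to\infty$ in this range, the $j$th term is asymptotic to

$$
\frac{n^{\beta-1}}{2\pi j^{1/2}(j/2)^{\beta-1/2}}\Big(\frac{em}j\Big)^{3j/2}.
$$

The exponent $\frac32j\log(em/j)$ is concave. It has maximum $3m/2$ at $j=m$, where its second derivative is $-3/(2m)$. Laplace's method gives

$$
b_n\sim\frac{n^{\beta-1}(m/2)^{1/2-\beta}}{\sqrt{3\pi}}\,e^{3m/2}. \tag{22}
$$

*Step 3: comparison.* By (11), $\sum_nW_nz^n=B(z)e^{G(z)}$, where for $k\ge1$ the $k$th coefficient of $G$ is

$$
\frac{w_k-\beta}k-\alpha\binom{2k}k4^{-k}=O(k^{-3/2}).
$$

Thus $e^G$ has absolutely summable coefficients. By (22), the ratios $b_{n-k}/b_n$ are bounded over $0\le k\le n$ and tend to $1$ for fixed $k$. Dominated convergence gives $W_n/b_n\to e^{G(1)}$.

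Finally, as $z\uparrow1$,

$$
\sum_{k\ge1}k^{-1/2}z^k=\sqrt\pi\,(1-z)^{-1/2}+\zeta(1/2)+o(1).
$$

For $\beta=1$, this identifies $G(1)=\gamma$ and proves (12). For $\beta=2/3$, the power of $n$ in (22) is $-\frac13-\frac1{18}=-\frac7{18}$. ∎

## Appendix B: Proof of Lemma 4

Write $\varepsilon=\lambda^{-2}$ and $\xi=s_\theta/\lambda$. Uniformly in $\theta$, we have $E\xi=0$, $E\xi^2=\varepsilon I(\theta)$, and $E|\xi|^3=O(\varepsilon^{3/2})$.

### A. The case $q=1$

The operator $T_{\rho_\lambda}$ fixes the rescaled functions (16).

For (i), take $\varphi=\varphi^{[u]}$. This function is Lipschitz, has a Lipschitz derivative, and satisfies $\varphi''\le u^2\varphi$ almost everywhere. Hence, for all $y,z$,

$$
\varphi(y+z)\le\varphi(y)+\varphi'(y)z+\tfrac12u^2\varphi(y)z^2+C|z|^3.
$$

Put $z=\xi$, take expectations, and use $\varphi\ge1$.

For (ii), take $\varphi=\varphi^{[k]}$, where $k<u$ and $(1-\delta)k^2>(1-2\delta)u^2$. Since $k\sinh k<\cosh k$, we have $\varphi(y)\ge\cosh ky$ on a neighborhood of $[-1,1]$. Thus, for $|y|\le1$ and all $z$,

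$$
\varphi(y+z)\ge\cosh ky+kz\sinh ky+\tfrac12k^2z^2\cosh ky-C|z|^3.
$$

Again put $z=\xi$ and take expectations.

### B. An eigenfunction for $q>1$

We construct an admissible convex $\varphi\in C^2(\mathbb R)$ satisfying

$$
\tfrac12\varphi''+\chi=\sigma\varphi,\qquad
\chi(y)=\begin{cases}y\displaystyle\int_0^yU(t)A_\varphi(t)\,t^{-2}\,dt,&q<\infty,\\[2mm] |y|,&q=\infty.\end{cases} \tag{23}
$$

For $q=\infty$, take $\varphi(y)=k|y|+e^{-k|y|}$ with $k=2^{1/3}$.

Let $1<q<\infty$. Write the quotient in (17) as $(K+P)/D$, where $K=\frac12\int A'^2t^{-2}$ and $P=\int UA^2t^{-2}$. The Cauchy–Schwarz inequality gives

$$
1-A(t)\le K^{1/2}t^{3/2},\qquad D\le4K^{1/2}+1.
$$

If $K\le1/4$, then $A\ge1/2$ on $[0,1]$, so $P$ is bounded away from zero. It follows that $\sigma>0$ and that $K+P$ is bounded along a minimizing sequence.

A subsequence converges locally uniformly, with $A'/t$ converging weakly in $L^2$. The functionals $K$ and $P$ are lower semicontinuous, and $D$ converges by dominated convergence. Hence a minimizer $A$ exists.

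This $A$ also minimizes $K+P-\sigma D$ among real-valued functions, because replacing a function by the minimum of its absolute value and $1$ cannot increase that expression. The Euler–Lagrange equation is

$$
(A'/t^2)'=2(U+\sigma)A/t^2.
$$

So $A'/t^2$ is nondecreasing, and boundedness of $A$ forces its limit at infinity to be zero. Therefore

$$
-\frac{A'(y)}{y^2}=2\int_y^\infty\frac{(U+\sigma)A}{t^2}\,dt. \tag{24}
$$

Multiply by $-A'(y)/2$ and integrate. Tonelli's theorem gives $K=\int(1-A)(U+\sigma)At^{-2}$. Substitution into $K+P=\sigma D$ yields

$$
\int_0^\infty\frac{UA}{t^2}\,dt=\sigma c,\qquad c:=\int_0^\infty\frac{1-A}{t^2}\,dt\in(0,\infty). \tag{25}
$$

Define

$$
\varphi(y)=1+|y|\int_0^{|y|}\frac{1-A}{t^2}\,dt=|y|\Big(c+\int_{|y|}^\infty\frac A{t^2}\,dt\Big),
$$

where the second expression applies for $y\ne0$. Then $A_\varphi(y)=A(|y|)$, $\varphi'(0)=0$, and $\varphi\ge\max(1,c|y|)$. For $y>0$, we have $\varphi''(y)=-A'(y)/y\ge0$. Equations (24) and (25) give (23), which also shows that $\varphi''$ extends continuously to zero. Being convex with asymptotic slopes $\pm c$, the function $\varphi$ is Lipschitz and hence admissible.

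### C. The one-step estimate for $q>1$

For $q<\infty$, the penalty $\rho_\lambda$ has $L=0$ and $H(\lambda t)=e^{-\varepsilon U(t)}$. For $q=\infty$, it has $L=\lambda^{-3}$ and $H=1$. Thus (7) gives

$$
(T_{\rho_\lambda}\varphi_\lambda)(\lambda y)=\varphi(y)+\varepsilon\chi(y)+o(\varepsilon)|y|
$$

uniformly in $y$. For $q<\infty$, this uses dominated convergence and (25).

Let $\psi$ be either $\chi$ or $\varphi''$. The ratio $\psi(y)/(1+|y|)$ is continuous and has finite limits at $\pm\infty$. Hence, for every $\eta>0$, there is $C_\eta$ such that

$$
|\psi(y+z)-\psi(y)|\le(1+|y|)(\eta+C_\eta|z|)\qquad\text{for all }y,z.
$$

Taylor's formula and $1+|y|\le C\varphi(y)$ now give, uniformly in $\theta$ and $y$,

$$
E_\theta(T_{\rho_\lambda}\varphi_\lambda)(\lambda y+s_\theta)=\varphi(y)+\varepsilon\Big(\frac{I(\theta)}2\varphi''(y)+\chi(y)\Big)+o(\varepsilon)\varphi(y).
$$

Both $\varphi''$ and $\chi$ are nonnegative, so (23) proves both parts of the lemma. ∎

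For $q=2$, the function $A(t)=e^{-t^2/2}$ satisfies (24) and (25) with $\sigma=1/2$. The construction of $\varphi$ and the proof of Proposition 5 apply equally to this pair. Since the limit in that proposition is unique, $\sigma_2=1/2$.

## References

[1] A. Suzuki, K. Fukuzawa, and K. Yamanishi, "Foundation of calculating normalized maximum likelihood for continuous probability models," arXiv:2409.08387, 2024.

[2] Y. M. Shtar'kov, "Universal sequential coding of single messages," *Problemy Peredachi Informatsii*, vol. 23, 1987.

[3] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] P. Grünwald and T. Roos, "Minimum description length revisited," *Int. J. Math. Ind.*, vol. 11, 2019.

[5] T. Lau and G. P. T. Choi, "The normalized maximum likelihood for regular non-smooth models: Measure-theoretic foundations and geometric sampling," arXiv:2605.24477, 2026.

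[6] M. Opper and D. Haussler, "Worst case prediction over sequences under log loss," in *The Mathematics of Information Coding, Extraction and Distribution*. Springer, 1999.

[7] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, vol. 43, 2001.

[8] W. Kotłowski, W. M. Koolen, and A. Malek, "Online isotonic regression," in *Proc. COLT*, 2016.

[9] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," in *Proc. COLT*, 2021.

[10] G. I. Shamir, "Universal source coding for monotonic and fast decaying monotonic distributions," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[12] F. Gao and R. A. Vitale, "Intrinsic volumes of the Brownian motion body," *Discrete Comput. Geom.*, vol. 26, 2001.

[13] S. M. Kakade, M. W. Seeger, and D. P. Foster, "Worst-case bounds for Gaussian process models," in *Proc. NIPS*, 2005.

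[14] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems Inform. Transmission*, vol. 16, 1980.

[15] N. A. Johnson, "A dynamic programming algorithm for the fused lasso and $L_0$-segmentation," *J. Comput. Graph. Statist.*, vol. 22, 2013.

[16] A. Colesanti, M. Ludwig, and F. Mussnig, "Hessian valuations," *Indiana Univ. Math. J.*, vol. 69, 2020.

[17] T. Zaslavsky, "A combinatorial analysis of topological dissections," *Adv. Math.*, vol. 25, 1977.

[18] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

[19] C. J. Klivans and E. Swartz, "Projection volumes of hyperplane arrangements," *Discrete Comput. Geom.*, vol. 46, 2011.

[20] Z. Kabluchko, "An identity for the coefficients of characteristic polynomials of hyperplane arrangements," *Discrete Comput. Geom.*, vol. 70, 2023.

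[21] P. Kontkanen and P. Myllymäki, "A linear-time algorithm for computing the multinomial stochastic complexity," *Inform. Process. Lett.*, vol. 103, 2007.

[22] W. Szpankowski, "On asymptotics of certain recurrences arising in universal coding," *Problems Inform. Transmission*, vol. 34, 1998.
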